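# On the Generalization Power of Overfitted Deep Neural Tangent Kernel Models of Sublinear Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study min $\ell_2$-norm interpolation with the neural tangent kernel (NTK) model of a finite ReLU network that has any fixed number $L\ge2$ of hidden layers, in fixed input dimension $d\ge8$. Such a model cannot fit $n$ arbitrary labels unless its width $p$ is at least of order $\sqrt n$. We show that it generalizes at every width $p\ge n^{1/2+3/d}$. Label noise of size $\sigma$ causes a test error of order exactly $\sigma$, with no factor that grows with $n$. For a dense class of ground-truth functions the remaining error is $O(n^{-d/(2d-2)}+p^{-1/2}\ln n)$, and without noise every square-integrable function is learned. These bounds hold in probability. For $d\ge20$ and ground truths in the dense class, we also show that the mean squared error is $\Theta(\sigma^2)+o(1)$. The results do not follow from convergence to the infinite-width kernel: when $p$ is polynomially smaller than $n$, the norm needed to fit noise is polynomially larger than in a wide model.

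## 1 Introduction

Deep networks often predict well after fitting noisy data exactly [20]. Linear models explain part of this behavior [3, 5]. The linear model closest to a real network is the neural tangent kernel (NTK) model [9], whose features are the gradients of the network at its random initialization.

Ju, Lin and Shroff [10] bounded the test error of the overfitted two-layer NTK model with $n$ samples and finitely many neurons $p$, in fixed input dimension $d$. Their bound has three terms, which account for the samples, the width and the noise. It requires $p$ to exceed $n^{2(d-1)}$, and its last two terms carry a factor of at least $n^{d-1/2}$. They asked for a better estimate of the effect of noise and for an extension to deeper networks. Their later bound for three layers [11] assumes widths much larger than $n$ and multiplies the noise level by $n^{1/2+2/(d-1)}\sqrt{\log n}$.

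Deep networks are usually overparameterized in a different way. They have more *parameters* than samples, but far fewer *neurons*. A deep network of width $p$ has about $p^2$ parameters per layer, so its overparameterized region begins near $p=\sqrt n$. In this paper we ask whether the overfitted model generalizes in the range $\sqrt n\ll p\ll n$.

Our main result (Theorem 1) shows that it does, at every fixed depth with at least two hidden layers, once $p\ge n^{1/2+3/d}$. This width is within a factor $n^{3/d}$ of what is needed merely to fit the data. To our knowledge, it is the first bound on the test error of a deep NTK model that interpolates noisy labels in fixed dimension with fewer neurons than samples.

The result has three consequences. First, the overfitting is *tempered* in the sense of [14]: noise costs a constant multiple of its own size, and this cost does not vanish (Theorem 2). Second, the term that descends with $p$ has no polynomial factor in $n$. Third, every square-integrable function is learnable (Proposition 3), although the network has no biases. For two layers without biases, many functions are not learnable at any width [10].

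The closest results on narrow deep networks concern the smallest eigenvalue of the NTK matrix. Bombari, Amani and Mondelli [6] bound it with about $\sqrt n$ neurons per layer, for smooth activations and an input dimension that grows with $n$. For ReLU, the bound of [16] needs a layer with about $n$ neurons. The bound of [12], which allows fixed dimension, needs a still wider first layer. A bound on the smallest eigenvalue does not give tempered overfitting, since in fixed dimension this eigenvalue is polynomially small and the test error is not polynomially large.

Montanari and Zhong [15] characterize the test error of two-layer NTK models at a nearly minimal parameter count. They work in high dimension, where the model is close to its infinite-width limit. The bound of [2] is for very wide two-layer networks. At infinite width and in fixed dimension, interpolation with Laplace and ReLU tangent kernels is inconsistent [8, 17]. It was predicted to be tempered in [14], and nearly tempered bounds for kernel interpolation appear in [4]. These kernel results do not transfer to our setting by spectral approximation, as Remark 2 explains.

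## 2 Problem Setup

Let $\mu$ be the uniform distribution on the unit sphere $\mathcal S^{d-1}$. The samples $(X_i,y_i)$, $i=1,\dots,n$, are i.i.d., with
$$X_i\sim\mu,\qquad y_i=f(X_i)+\epsilon_i,\qquad \mathsf E\,\epsilon_i^2=\sigma^2,$$
where $f\in L^2(\mu)$ is the ground-truth function. Unless stated otherwise, $\epsilon_i$ may depend on $X_i$. The test input $x\sim\mu$ is independent of everything else. We write $|\cdot|$ for the Euclidean norm.

Consider a network with $L\ge2$ hidden layers of width $p$ and no biases:
$$z_0(x)=x,\qquad z_\ell(x)=\sqrt{2/p}\,\big(W_\ell z_{\ell-1}(x)\big)_+\quad(1\le\ell\le L).$$
Its output is $W_{L+1}z_L(x)$. The entries of $W_1,\dots,W_L$ are standard Gaussians, and those of the row vector $W_{L+1}$ are uniform signs. All entries are independent of each other and of the data.

Let $D_\ell(x)$ be the diagonal 0/1 matrix that marks the positive entries of $W_\ell z_{\ell-1}(x)$. The gradient of the output with respect to $W_\ell$ is $b_\ell(x)\otimes z_{\ell-1}(x)$, where
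$$b_{L+1}=1,\qquad b_\ell(x)=\sqrt{2/p}\,D_\ell(x)W_{\ell+1}^Tb_{\ell+1}(x).$$
Fix any set $\mathcal T\subseteq\{1,\dots,L+1\}$ of trained layers that contains $L$. This covers training all layers, as well as training only $W_L$ as in [11]. The feature vector is
$$\phi(x)=\big(b_\ell(x)\otimes z_{\ell-1}(x)\big)_{\ell\in\mathcal T}.$$

Let $H$ be the matrix with rows $\phi(X_i)^T$. The overfitted NTK model is $\hat f(x)=\phi(x)^TH^+y$, where $H^+$ is the pseudoinverse. It is the limit of gradient descent on the linearized network, and it describes the network itself in the lazy limit of large output scale [7]. When $H$ has full row rank, the model fits every sample, and
$$\hat f(x)=\phi(x)^TH^TQy,\qquad Q:=(HH^T)^{-1}.$$

Throughout, $c$, $C$ and $n_0$ are positive constants that depend only on $d$ and $L$. The values of $c$ and $C$ may change from line to line.

## 3 Learnable Functions and Generalization Performance

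We begin with the deep version of the function class of [10, 11]. Let
$$\rho(u)=\frac{\sqrt{1-u^2}+u(\pi-\arccos u)}{\pi},$$
let $\rho_\ell$ be its $\ell$-fold composition, and put
$$K(u)=\rho_{L-1}(u)\,\frac{\pi-\arccos\rho_{L-1}(u)}{\pi}.$$

**Definition 1.** $\mathcal F$ is the set of functions $f_g(x)=\int K(x^Tv)\,dg(v)$, where $g$ is a signed measure on $\mathcal S^{d-1}$ with total variation $\|g\|_1<\infty$.

The ground truth in the next theorem does not have to belong to $\mathcal F$.

**Theorem 1.** *Let $d\ge8$, $L\ge2$, $n\ge n_0$ and $p\ge n^{1/2+3/d}$. Then $H$ has full row rank with probability at least $1-C/n$. For every $f\in L^2(\mu)$, $f_g\in\mathcal F$ and $\delta\in(0,1)$, with probability at least $1-\delta-C/n$ over the weights, the samples and $x$,*
$$|\hat f(x)-f(x)|\le\frac{C}{\delta^3}\bigg(\underbrace{\|g\|_1\,n^{-\frac{d}{2(d-1)}}}_{\text{Term 1}}+\underbrace{\|g\|_1\frac{\ln n}{\sqrt p}}_{\text{Term 2}}+\underbrace{\sigma}_{\text{Term 3}}+\underbrace{\|f-f_g\|_{L^2(\mu)}}_{\text{Term 4}}\bigg).\tag{1}$$

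For $f\in\mathcal F$ we take $f_g=f$, and Term 4 disappears. The other three terms correspond to those of [10, Theorem 1], and we interpret them as follows.

**(i) The required width.** The network has $(L-1)p^2+(d+1)p$ parameters, so full row rank requires $p\ge c\sqrt n$. Theorem 1 applies with $O(n^{1+6/d})$ parameters. Its constants are uniform over all larger widths, so the typical test error has no diverging peak in that range.

**(ii) The descent.** Term 2 tends to zero throughout the range of the theorem. The corresponding term of [10] is small only when $p\gg n^{2d-1}$.

**(iii) The noise.** Term 3 depends on neither $n$ nor $p$.

*Remark 1.* Term 1 is smaller than $\|g\|_1/\sqrt n$, and it allows $g$ to have point masses. The rate given in [10] for point masses is about $n^{-1/(2(d-1))}$.

We next show that Term 3 has the correct order. In larger dimensions it also controls the mean squared error.

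**Theorem 2.** *Under the assumptions of Theorem 1, let the noise be centered and independent of the inputs.*

*(i) If the noise is Gaussian, then $\Pr\{|\hat f(x)-f(x)|\ge c\sigma\}\ge c$ for every $f$.*

*(ii) Let $d\ge20$. There is an event $\mathcal G_n$ of probability at least $1-C/n$, determined by the weights and the training inputs, such that for every $f=f_g\in\mathcal F$,*
$$c\sigma^2\le\mathsf E\big[(\hat f(x)-f(x))^2\,\mathbf 1_{\mathcal G_n}\big]\le C\sigma^2+C\|g\|_1^2\,n^{-1/10}.$$

The proof is in Appendix F.

## 4 Which Functions Can a Narrow Deep Model Learn?

For two layers, the learnable class of [10] misses all odd spherical harmonics of degree at least three. A second hidden layer brings all polynomials into the class [11]. Term 4 lets us pass from this class to its closure.

**Proposition 3.** *The class $\mathcal F$ contains all polynomials. Consequently, if $d\ge8$ and $\sigma=0$, then for every $f\in L^2(\mu)$ and every sequence of widths $p\ge n^{1/2+3/d}$, we have $\hat f(x)-f(x)\to0$ in probability as $n\to\infty$.*

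*Proof.* The Taylor coefficients of $\rho$ are positive in degrees $0,1,2,4,6,\dots$ and zero otherwise. The linear coefficient is $1/2$. Since $K=\rho_{L-1}/2+\rho_{L-1}\arcsin(\rho_{L-1})/\pi$, the coefficients of $K$ dominate those of $c\rho^2$, which are all positive.

The kernel $(x^Tv)^q$ acts on harmonics of degree $l$ as a nonnegative scalar, and this scalar is positive when $q=l$. Hence every harmonic is an eigenfunction of $K$ with positive eigenvalue, so it lies in $\mathcal F$.

Polynomials are dense in $L^2(\mu)$. For fixed $\delta$, choose $g$ to make Term 4 as small as desired, and then let $n\to\infty$ in (1). ∎

## 5 Proof Sketch of Theorem 1

Let $\nu_i$ be the squared distance from the $i$-th row of $H$ to the span of the other rows. If $H$ has full row rank, then $\nu_i=1/Q_{ii}$. Block inversion gives the classical leave-one-out identity
$$y_i-\hat f_{-i}(X_i)=\nu_i\,(Qy)_i,\tag{2}$$
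where $\hat f_{-i}$ is trained without sample $i$. We use it with the test point as an extra sample.

For noisy labels, the first factor in (2) is polynomially small and the second is polynomially large. To bound their product by a constant, we must find the exact order of both. With $m:=d-1$, the relevant scale is
$$\kappa(n):=n^{-1/m}\min\{1,p/n\}^{3/(m-1)}.$$

The reason for this scale is as follows. A region of diameter $1/\omega$ holds about $n\omega^{-m}$ inputs, and about $p/\omega$ neurons switch inside it. These counts balance when $\omega^{m-1}=n/p$. One neuron of the last hidden layer can serve many such regions, because its incoming weights can form a separate bump function in each. Localizing in this way multiplies the squared norm by $\omega^3$. The factor $n^{-1/m}$ is the spacing of the inputs.

The next two propositions make this precise. Put
$$\gamma_1=\frac{4m-1}{m(m-1)},\qquad\gamma_2=\frac{4m+11}{m(m-1)}.$$
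Both numbers are below $1$ when $d\ge8$, and $\gamma_1+\gamma_2<1/2$ when $d\ge20$.

In both propositions we assume $d\ge8$, $n\ge n_0$ and only $p\ge\frac14n^{1/2+3/d}$, so that they can later be applied to $2n+2$ inputs. The event $\mathcal G_n$ is defined in Appendix D.2. It is invariant under permutations of the inputs and has probability at least $1-C/n$.

**Proposition 4.** *For $0<q<1/\gamma_1$, we have $\mathsf E[\nu_1^q\mathbf 1_{\mathcal G_n}]\le C_q\,\kappa(n)^q$.*

The proof (Appendix C) approximates $H$ by a matrix of low rank, using two nested partitions of the sphere.

**Proposition 5.** *On $\mathcal G_n$ we have $HH^T\succeq cn^{-5/m}I$. For $0<q<1/\gamma_2$, we have $\mathsf E[\operatorname{tr}(Q^q)\mathbf 1_{\mathcal G_n}]\le C_q\,n\,\kappa(n)^{-q}$.*

This is the main step (Appendix D). We cap the large eigenvalues of the Gram matrix of layer $L-1$, which plays the role of the bump functions. We then combine a lossy bound on all eigenvalues of $HH^T$ with a sharp bound on most of them.

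*Remark 2.* Since $\operatorname{tr}Q=\sum_i1/\nu_i$, the two propositions show that $\operatorname{tr}Q$ has order $n/\kappa(n)$ in probability. This trace is the expected squared norm of the parameter vector that fits white noise. For $p\le n$ it exceeds its value at widths $p\ge n$ by a factor of order $(n/p)^{3/(d-2)}$. Thus the narrow model is not spectrally equivalent to the wide one. The extra factor cancels in (2).

A bound on the trace handles centered independent noise. It does not directly handle an approximation error, which could align with the top eigenvectors of $Q$. The following symmetrization inequality deals with both, and it holds for arbitrary features.

**Proposition 6.** *Let $2N$ linearly independent vectors $\phi_j$ be arranged in $N$ pairs. Let $\bar Q$ be the inverse of their Gram matrix, and let $y_j=\phi_j^T\theta^*+\xi_j$. Keep one sample from each pair, using independent fair coins. Write the min-norm interpolant of the kept samples as $\sum_{j\text{ kept}}\alpha_j\phi_j$. Then*
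$$\mathsf E\sum_{j\text{ kept}}|\alpha_j|\le(8\operatorname{tr}\bar Q)^{1/2}\Big(|\theta^*|^2+2\sum_{j=1}^{2N}\xi_j^2\bar Q_{jj}\Big)^{1/2}.$$

Finally, we take for $\theta^*$ the parameter of the *pseudo ground-truth*, a device from [10]. Propositions 5 and 6 bound a typical entry of $Qy$ by $C/\kappa(n)$ times the sum of Terms 1–4. Proposition 4 and (2) then give Theorem 1. The details are in Appendix E.

## 6 Conclusions

We showed that overfitted deep NTK models generalize long before they approach their infinite-width limit. From width $n^{1/2+3/d}$ onward, they learn every square-integrable function without noise and amplify noise by only a constant.

Several questions remain. We have not treated widths between $\sqrt n$ and $n^{1/2+3/d}$, or dimensions $d\le7$. The condition $d\ge20$ for the mean squared error comes from our tail exponents and is probably not necessary. We do not claim that Terms 1 and 2 are optimal. Our results also concern the linearized model, and it would be interesting to know what survives when the activation patterns change during training.

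## Appendix A: Extra Notations

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\odot$ for the entrywise product. The letter $w$ denotes a standard Gaussian vector. Put
$$h=n^{-1/m},\qquad\eta=\frac{\ln n}{\sqrt p}.$$
In Appendices B–D, $n$ is large and $p\ge\frac14n^{1/2+3/d}$. Since $\frac3m<\frac14+\frac3{2d}$ for $m\ge7$, we have $\eta=o(h^3)$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-c\ln^2n}$. An intersection of polynomially many such events also holds w.o.p. The scalar concentration inequalities and the Gaussian comparison inequality used below can be found in [19].

For a dyadic number $t=2^{-j}\in[h,1]$, the *$t$-cells* are the nonempty intersections of $\mathcal S^{d-1}$ with the half-open dyadic cubes of side $t$. These partitions are nested. There are at most $Ct^{-m}$ cells, each of diameter at most $Ct$. We fix one point in each cell and call it the *center*.

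Finally, put $A_0=I$ and $A_\ell(v)=\sqrt{2/p}\,D_\ell(v)W_\ell A_{\ell-1}(v)$. Thus $A_\ell(v)x$ is the output of layer $\ell$ at $x$ when the activation pattern is frozen at $v$.

## Appendix B: Supporting Results

With overwhelming probability, $\|W_\ell\|\le3\sqrt p$ for all $\ell$. On this event every $z_\ell$ is $C$-Lipschitz, and $|z_\ell|,|b_\ell|,|\phi|\le C$ on the whole sphere.

**Lemma 7.** *Fix $x,v\in\mathcal S^{d-1}$. With overwhelming probability, for all $1\le\ell\le L$,*
$$\big||z_\ell(x)|-1\big|\le C\eta,\qquad\big|\angle(z_\ell(x),z_\ell(v))-\arccos\rho_\ell(x^Tv)\big|\le C\eta,\tag{3}$$
$$|z_\ell(x)-A_\ell(v)x|^2\le C(|x-v|+\eta)^3,\tag{4}$$
$$|b_\ell(x)-b_\ell(v)|^2\le C(|x-v|+\eta).\tag{5}$$

*Proof.* We prove (3) and (4) by induction on $\ell$. Condition on the earlier layers, and put $u=z_{\ell-1}(x)$ and $u'=z_{\ell-1}(v)$.

The numbers $|z_\ell(x)|$, $|z_\ell(v)|$ and $|z_\ell(x)-z_\ell(v)|$ are $C/\sqrt p$-Lipschitz functions of $W_\ell$. By Gaussian concentration, w.o.p. they are within $C\eta$ of their $L^2$ norms. These norms are $|u|$, $|u'|$ and $\sqrt2\,\|(w^Tu)_+-(w^Tu')_+\|_{L^2}$. The last expression is Lipschitz in $(u,u')$, and for unit vectors it equals $\sqrt{2-2\rho(u^Tu')}$.

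By induction, $(u,u')$ is within $C\eta$ of a pair of unit vectors with inner product $\rho_{\ell-1}(x^Tv)$. Hence the chord between the normalized outputs is within $C\eta$ of $\sqrt{2-2\rho_\ell(x^Tv)}$. Both angles in (3) lie in $[0,\pi/2]$, where the angle is a Lipschitz function of the chord. This proves (3).

Say that a row $w$ of $W_\ell$ *flips* if exactly one of $w^Tu$ and $w^Tu'$ is positive. This has probability $\vartheta/\pi$, where $\vartheta=\angle(u,u')\le C|x-v|$. Polar coordinates in a plane containing $u$ and $u'$ give $\mathsf E[(w^Tu)^2\mathbf 1_{\rm flip}]\le C\vartheta^3$. Moreover, $(w^Tu)^2\mathbf 1_{\rm flip}\le(w^T(u-u'))^2$, which has subexponential norm at most $C|x-v|^2$. By Bernstein's inequality, w.o.p.
$$\tfrac1p\big|(D_\ell(x)-D_\ell(v))W_\ell u\big|^2\le C|x-v|^2(|x-v|+\eta).$$
Now (4) follows from the identity
$$z_\ell(x)-A_\ell(v)x=\sqrt{2/p}\,\Big[(D_\ell(x)-D_\ell(v))W_\ell u+D_\ell(v)W_\ell\big(u-A_{\ell-1}(v)x\big)\Big].$$

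For (5), Hoeffding's inequality shows that w.o.p. at most $Cp(|x-v|+\eta)$ rows flip in each layer. Write $b_\ell(x)=J(x)W_{L+1}^T$, where
$$J=(2/p)^{(L-\ell+1)/2}D_\ell W_{\ell+1}^TD_{\ell+1}\cdots W_L^TD_L,$$
and put $M=J(x)-J(v)$. Then $\|M\|\le C/\sqrt p$. Changing one factor $D_j$ at a time gives $\|M\|_F^2\le C(|x-v|+\eta)$. The signs $W_{L+1}$ are independent of $M$, so w.o.p. $|MW_{L+1}^T|\le\|M\|_F+\|M\|\ln n$ [19, Theorem 6.3.2]. ∎

Let $\mathcal R$ be the event that

- $\|W_\ell\|\le3\sqrt p$ for all $\ell$;
- (3)–(5) hold for all pairs of points taken from the inputs and the cell centers;
- $|X_i-X_j|\ge h^3$ for all $i\ne j$.

The last condition fails with probability at most $Cn^2h^{3m}=C/n$, so $\Pr(\mathcal R)\ge1-C/n$. Because $1-\rho(u)\ge(1-u)/2$ and $\eta=o(h^3)$, the separation and (3) give
$$c|X_i-X_j|\le\vartheta_{ij}\le\pi/2,\qquad\vartheta_{ij}:=\angle\big(z_{L-1}(X_i),z_{L-1}(X_j)\big).\tag{6}$$

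The next lemma turns a low-rank approximation into a bound on the distances $\nu_i$.

**Lemma 8.** *Suppose that $H=H'+H''$ and that every row of $H''$ has squared norm at most $\lambda>0$. Then at most $2\operatorname{rank}H'$ indices satisfy $\nu_i>4\lambda$.*

*Proof.* Let $S$ be the set of these indices, $k=|S|$ and $r=\operatorname{rank}H'$. Suppose that $k>2r$. The rows of the submatrix $H_S$ are linearly independent. Each is at squared distance more than $4\lambda$ from the span of the others. Hence $\operatorname{tr}(H_SH_S^T)^{-1}<k/(4\lambda)$.

By the Eckart–Young theorem, the $k-r$ smallest eigenvalues of $H_SH_S^T$ sum to at most $k\lambda$. By Cauchy–Schwarz, the same trace is therefore at least $(k-r)^2/(k\lambda)>k/(4\lambda)$, a contradiction. ∎

The last lemma of this appendix approximates an infinitely wide layer by a finite one.

**Lemma 9.** *Fix vectors $u_1,\dots,u_n$ of norm at most $2$ and a function $a$ with $\mathsf E\,a(w)^2\le B^2$. Suppose that $\varepsilon\ge1/n$ and $p\varepsilon^2\ge\ln^4n$. If $W$ has $p$ independent standard Gaussian rows, then w.o.p. there is a vector $\theta$ with $|\theta|\le2B$ and*
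$$\Big|\theta^T\sqrt{2/p}\,(Wu_j)_+-\mathsf E\big[a(w)\sqrt2(w^Tu_j)_+\big]\Big|\le CB\varepsilon\quad\text{for all }j.$$

*Proof.* Let $a'=a\,\mathbf 1\{|a|\le B\ln n/\varepsilon\}$, and put $\theta_k=a'(w_k)/\sqrt p$, where $w_k$ is the $k$-th row. The Chernoff bound gives $|\theta|\le2B$ w.o.p.

Split $\sqrt2(w^Tu_j)_+$ into its minimum with $\ln n$ and the excess. For the first part, replacing $a$ by $a'$ changes the expectation by at most $\mathsf E|a-a'|\ln n\le B\varepsilon$. The resulting summands are bounded by $B\ln^2n/\varepsilon$ and have variance at most $B^2\ln^2n$. By Bernstein's inequality, their average is within $B\varepsilon$ of its mean w.o.p.

The excess has $L^2$ norm at most $Ce^{-c\ln^2n}$. By Cauchy–Schwarz and Markov's inequality, it contributes at most $B\varepsilon$ to the expectation and, w.o.p., to the average. ∎

## Appendix C: Proof of Proposition 4

We prove the bound on the event $\mathcal R$, which will contain $\mathcal G_n$. Fix a real number $k\in[1,n]$. We construct a decomposition $H=H'+H''$ such that
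$$\mathsf E[\operatorname{rank}(H')\mathbf 1_{\mathcal R}]\le Ck,\quad\text{and on }\mathcal R\text{ every row of }H''\text{ has squared norm at most }C\kappa(k).\tag{7}$$
Let $t$ be the dyadic number in $[k^{-1/m},2k^{-1/m})$. For an input $x$, let $u$ be the center of its $t$-cell.

If $k\le p$, let the corresponding row of $H'$ be $\phi(u)$. The rank is at most $Ct^{-m}\le Ck$, and (5) gives $|\phi(x)-\phi(u)|^2\le Ct$. This proves (7) in this case.

Now let $k>p$. Let $\bar t$ be the dyadic number in $[(p/k)^{1/(m-1)},2(p/k)^{1/(m-1)})$. Since $k\le p^2$ and $m\ge4$, we have $t\le\bar t$ and $t^2\le4\bar t^{\,3}$. Let $v$ be the center of the $\bar t$-cell of $x$.

**Step 1: the decomposition.** For each trained layer $\ell$, abbreviate $b=b_\ell$, $z=z_{\ell-1}$ and $A=A_{\ell-1}$. Then
$$\begin{aligned}b(x)\otimes z(x)={}&b(x)\otimes A(v)x+b(u)\otimes\big(A(u)-A(v)\big)x\\&+\big(b(x)-b(u)\big)\otimes\big(z(x)-A(v)x\big)+b(u)\otimes\big(z(x)-A(u)x\big).\end{aligned}$$
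Put the first line into $H'$ and the second into $H''$. By (4) and (5), the second line has squared norm at most $C(t\bar t^{\,3}+t^3)\le C\kappa(k)$.

**Step 2: the rank.** On each $t$-cell, the second term of the first line is linear in $x$. These terms therefore contribute rank at most $Ct^{-m}$.

Call a neuron *switching* in a $\bar t$-cell if its activation indicator is not constant there. On such a cell, $b_\ell(x)$ equals $\sqrt{2/p}\,D_\ell(v)W_{\ell+1}^Tb_{\ell+1}(x)$ plus a vector supported on the switching neurons of layer $\ell$. By downward induction, the span of the vectors $b_\ell(x)$ has dimension at most one plus the total number of switching neurons. The vectors $b(x)\otimes A(v)x$ span at most $d$ times as many dimensions.

**Step 3: the number of switching neurons.** Condition on the layers below a given neuron, and suppose that its input map $z$ is $C$-Lipschitz with $|z(v)|\ge1/2$, as it is on $\mathcal R$. We claim that the neuron switches with probability at most $C\bar t$. We may assume that $\bar t$ is below a small constant.

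Write $z(x)=\beta(x)z(v)+z^\perp(x)$ with $z^\perp(x)\perp z(v)$. Then $\beta\ge1/2$ on the cell. Let $\Xi$ be the supremum of $|w^Tz^\perp(x)|$ over the cell. It is independent of $w^Tz(v)$. Since $z^\perp$ is $C$-Lipschitz and vanishes at $v$, the Sudakov–Fernique inequality gives $\mathsf E\,\Xi\le C\bar t$. Switching requires $|w^Tz(v)|\le2\Xi$, which has probability at most $C\,\mathsf E\,\Xi$. This proves the claim.

Therefore $\mathsf E[\operatorname{rank}(H')\mathbf 1_{\mathcal R}]\le C\big(t^{-m}+\bar t^{-m}(1+p\bar t)\big)\le Ck$, and (7) holds.

**Step 4: the tail.** Lemma 8, (7) and symmetry give
$$\Pr\{\nu_1>C\kappa(k),\ \mathcal R\}\le Ck/n.$$
We have $\kappa(k)\le(n/k)^{\gamma_1}\kappa(n)$, and on $\mathcal R$ we always have $\nu_1\le C=C\kappa(1)$. Hence $\Pr\{\nu_1>\lambda\kappa(n),\ \mathcal R\}\le C\lambda^{-1/\gamma_1}$ for all $\lambda\ge1$. Integrating proves the proposition. ∎

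## Appendix D: Proof of Proposition 5

In this appendix $z=z_{L-1}$ and $A=A_{L-1}$, and $Z$ is the matrix with rows $z(X_i)^T$. Let $\Gamma(w)$ be the diagonal matrix with entries $\mathbf 1\{w^Tz(X_i)>0\}$, and let $w_1,\dots,w_p$ be the rows of $W_L$. Keeping only the features of layer $L$ gives
$$HH^T\succeq\frac2p\sum_{k=1}^p\Gamma(w_k)ZZ^T\Gamma(w_k).\tag{8}$$

### D.1 Capping the Gram matrix of layer $L-1$

Call a positive integer $\omega$ *admissible* if $\omega^m\le n^{1/2+1/(2m)}$. Since $\frac2m+\frac3{2m^2}<\frac3d$, an admissible $\omega$ satisfies
$$\omega^{m+3}\le\min\{n,\ pn^{-c}\},\qquad n\omega^{-m}\ge n^{1/3}.\tag{9}$$
Define
$$\tau=n\omega^{-m-3},\qquad T=\sqrt\tau\,(Z^TZ+\tau I)^{-1/2},\qquad F=ZT^2Z^T.$$
Then $\|T\|\le1$, $F\preceq ZZ^T$ and $F\preceq\tau I$. The numbers $F_{ii}/\tau$ are ridge leverage scores [1]. Solving a ridge regression problem shows that
$$F_{ii}=\min_{\beta\in\mathbb R^n}\big\{|z(X_i)-Z^T\beta|^2+\tau|\beta|^2\big\}.\tag{10}$$

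**Lemma 10.** *With overwhelming probability, $c\omega^{-3}\le F_{ii}\le C\omega^{-3}$ for all $i$ and all admissible $\omega$.*

*Proof.* By a union bound we may fix $i$ and $\omega$. Condition on $X_i$.

*Upper bound.* Let $e_1,\dots,e_m$ be an orthonormal basis of $X_i^\perp$. Consider the $2m$ caps of radius $1/(4m\omega)$ centered at the points
$$\sqrt{1-1/(4\omega^2)}\,X_i\pm e_l/(2\omega).$$
By (9) and the Chernoff bound, w.o.p. each cap contains at least $cn\omega^{-m}$ inputs. Average the inputs in each cap.

Every unit vector of $X_i^\perp$ has positive inner product with one of these averages. Hence some convex combination of the averages is a multiple of $X_i$, and this multiple lies in $[1/2,1]$. After rescaling, we obtain weights $\beta_j\ge0$, supported on inputs within $C/\omega$ of $X_i$, with
$$\sum_j\beta_jX_j=X_i,\qquad\sum_j\beta_j\le2,\qquad|\beta|^2\le C\omega^m/n.$$
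By (4),
$$|z(X_i)-Z^T\beta|=\Big|\sum_j\beta_j\big(A(X_i)X_j-z(X_j)\big)\Big|\le C\omega^{-3/2}.$$
Now (10) gives $F_{ii}\le C\omega^{-3}$.

*Lower bound.* Expand $\sqrt2(\cdot)_+=\sum_q\mu_q\mathrm{He}_q$ in orthonormal Hermite polynomials. Then $\rho(u)=\sum_q\mu_q^2u^q$. Since $\rho''(u)=1/(\pi\sqrt{1-u^2})$, we have $\mu_q^2\asymp q^{-5/2}$ for even $q\ge2$. In the following sums, $q$ ranges over the even integers $q\ge\omega^2$. Put
$$\Sigma=\sum\mu_q^2\asymp\omega^{-3},\qquad a(w)=\frac1\Sigma\sum\mu_q\mathrm{He}_q(w^TX_i).$$
Then $\mathsf E\,a^2=1/\Sigma$. The function
$$\psi(x):=\mathsf E\big[a(w)\sqrt2(w^Tx)_+\big]=\frac1\Sigma\sum\mu_q^2(x^TX_i)^q$$
satisfies $\psi(X_i)=1$ and $0\le\psi(x)\le|x^TX_i|^{\omega^2}$. Its integral is at most $C\omega^{-m}$, so w.o.p. $\sum_j\psi(X_j)^2\le Cn\omega^{-m}$.

Apply Lemma 9 to the first layer with this $a$ and with $\varepsilon=\omega^{-(m+3)/2}/\ln n$, which (9) permits. To carry a readout vector $\theta$ from one layer to the next, condition on the earlier layers and apply Lemma 9 with $a(w)=\sqrt2\,\theta^Tw$. For this choice, $\mathsf E[a(w)\sqrt2(w^Tu)_+]=\theta^Tu$.

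After $L-1$ applications we obtain $\theta$ with
$$|\theta|^2\le C\omega^3,\qquad|\theta^Tz(X_j)-\psi(X_j)|\le\tfrac12\omega^{-m/2}\quad\text{for all }j.$$
Thus $\theta^Tz(X_i)\ge1/2$ and $|Z\theta|^2/\tau\le C\omega^3$. For every $\beta$, Cauchy–Schwarz gives
$$\tfrac12\le\theta^T\big(z(X_i)-Z^T\beta\big)+\beta^TZ\theta\le C\omega^{3/2}\big(|z(X_i)-Z^T\beta|^2+\tau|\beta|^2\big)^{1/2}.$$
By (10), $F_{ii}\ge c\omega^{-3}$. ∎

Let $\mathcal R_0$ be the event on which the conclusion of Lemma 10 holds, together with those conditions of $\mathcal R$ that involve only the inputs and $W_1,\dots,W_{L-1}$. This event is independent of $W_L$, and (6) holds on it.

### D.2 A lossy bound on all eigenvalues

Let $s$ range over the powers of two in $[1,2h^{-2}]$. Let $S_s$ be the set of indices whose inputs are at distance at least $h/s$ from all other inputs. Then
$$\mathsf E\big[n-|S_s|\big]\le Cn^2(h/s)^m=Cns^{-m}.\tag{11}$$

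The next lemma uses entrywise powers and diagonal dominance, a familiar argument for NTK matrices (see, e.g., [16]).

**Lemma 11.** *On $\mathcal R_0$, for every admissible $\omega$ and every vector $\alpha$ supported on $S_s$,*
$$\mathsf E_w\,\alpha^T\Gamma(w)F\Gamma(w)\alpha\ge c_0(h/s)\omega^{-3}|\alpha|^2,$$
*where $c_0>0$ depends only on $d$ and $L$.*

*Proof.* We have $\mathsf E_w\Gamma F\Gamma=G\odot F$, where
$$G_{ij}=\frac{\pi-\vartheta_{ij}}{2\pi}=\frac14+\sum_{q\text{ odd}}\lambda_q\cos^q\vartheta_{ij},\qquad\lambda_q\asymp q^{-3/2}.$$
Each matrix $(\cos^q\vartheta_{ij})_{ij}$ is positive semidefinite. By (6), $0\le\cos\vartheta_{ij}\le e^{-c|X_i-X_j|^2}$.

Put $r=h/s$, and let $q\ge C_0/r^2$ with $C_0$ large. The inputs in $S_s$ are $r$-separated. Hence, within $S_s$, each off-diagonal row sum is at most $\sum_{l\ge1}Cl^me^{-cC_0l^2}\le1/2$. Summing over these $q$ shows that $G\succeq crI$ on $S_s$. By the Schur product theorem, $G\odot F\succeq cr\operatorname{diag}(F)$ on $S_s$. Lemma 10 completes the proof. ∎

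Define
$$\bar\omega(s)=\bigg\lceil\Big(\frac{ns\ln^2n}{hp}\Big)^{1/m}\bigg\rceil.$$
This integer is admissible, because $\bar\omega(s)^m\le Cn^{1/2+3/(m(m+1))}\ln^2n$.

We use the matrix Chernoff inequality [18]. Consider a sum of independent positive semidefinite matrices of size at most $n$ and norm at most $\tau$. If its mean is at least $\lambda I$, then the sum is at least $\lambda I/2$, except with probability at most $ne^{-\lambda/(8\tau)}$.

Condition on the inputs and on $W_1,\dots,W_{L-1}$, in $\mathcal R_0$. Apply the inequality to $\sum_k\Gamma(w_k)F\Gamma(w_k)$, restricted to $S_s$, with $\omega=\bar\omega(s)$. By Lemma 11, we may take $\lambda/\tau=c_0ph\omega^m/(sn)\ge c_0\ln^2n$. By (8), w.o.p.
$$HH^T\succeq c_0(h/s)\,\bar\omega(s)^{-3}I\quad\text{on vectors supported on }S_s,\text{ for every }s.\tag{12}$$

We define $\mathcal G_n$ as the intersection of $\mathcal R$, $\mathcal R_0$ and the event (12). It is invariant under permutations of the inputs, and $\Pr(\mathcal G_n)\ge1-C/n$.

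For the largest $s$ we have $h/s\le h^3$, so on $\mathcal G_n$ the set $S_s$ contains every index. Admissibility gives $\bar\omega(s)^3\le h^{-2}$. Hence $HH^T\succeq ch^5I$, which is the first claim of Proposition 5.

### D.3 A sharp bound on most eigenvalues

Let $\mathcal N(\lambda)$ be the number of eigenvalues of $HH^T$ that are smaller than $\lambda$.

**Lemma 12.** *Let $\omega$ be admissible, let $t$ be the dyadic number in $[hs,2hs)$, and suppose that $t\omega^2\le1$. Then*
$$\mathsf E\Big[\mathcal N\big(c_0(h/s)\omega^{-3}\big)\mathbf 1_{\mathcal R_0}\Big]\le Cn\Big(s^{-m}+\frac{s^4n}{p\,\omega^{m-1}}\Big).$$

*Proof.* Condition on the inputs and on $W_1,\dots,W_{L-1}$, in $\mathcal R_0$.

**Step 1: remove the locally linear part.** Let $P$ be the orthogonal projection of $\mathbb R^n$ onto
$$\Big\{\alpha:\ \sum_{i:\,X_i\in\mathcal C}\alpha_iX_i=0\ \text{ for every }t\text{-cell }\mathcal C\Big\}.$$
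Let $U$ consist of the vectors in this space that are supported on $S_s$. By (11), the expected codimension of $U$ is at most $C(ns^{-m}+t^{-m})\le Cns^{-m}$.

Let $u_i$ be the center of the cell of $X_i$. Let $\Gamma_0(w)$ be diagonal with entries $\mathbf 1\{w^Tz(u_i)>0\}$, and put
$$\Delta=\Gamma-\Gamma_0,\qquad Y=\Delta ZT+\Gamma_0PZT,\qquad M(w)=YY^T.$$
The entries of $\Gamma_0$ are constant on each cell, so $\Gamma_0$ preserves the range of $P$. For $\alpha\in U$ we therefore have $Y^T\alpha=TZ^T\Gamma\alpha$, that is,
$$\alpha^TM(w)\alpha=\alpha^T\Gamma(w)F\Gamma(w)\alpha.\tag{13}$$

**Step 2: the probability of two flips.** We claim that for all $i$ and $j$,
$$\Pr_w\{\Delta_{ii}\ne0,\ \Delta_{jj}\ne0\}\le\frac{Ct^2}{|X_i-X_j|+t}.\tag{14}$$
Choose a four-dimensional subspace that contains $z(X_i),z(X_j),z(u_i),z(u_j)$. Let $\hat w$ be the normalized projection of $w$ onto it. If $\Delta_{ii}\ne0$, then
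$$|\hat w^Tz(X_i)|\le|z(X_i)-z(u_i)|\le Ct,$$
and likewise for $j$.

The vector $\hat w$ is uniform on $\mathcal S^3$. Its projection onto a plane containing $z(X_i)$ and $z(X_j)$ is therefore uniform on the unit disc. This projection must lie in two strips of width $Ct$ that meet at angle $\vartheta_{ij}$. The probability is at most $C\min\{t,\ t^2/\sin\vartheta_{ij}\}$, and (6) gives (14).

**Step 3: the second moment.** The triangle inequality for the Schatten 4-norm gives
$$\|M\|_F^2\le8\|\Delta F\Delta\|_F^2+8\|PZT\|^2\|PZT\|_F^2.$$
We have $\|PZT\|^2\le\tau$. The projection $P$ annihilates the matrix with rows $(A(u_i)X_i)^T$, so (4) gives $\|PZT\|_F^2\le Cnt^3$. Since $t\le\omega^{-2}$, the second term is at most $Cn^2t^2\omega^{-m-5}$.

For the first term we use (14) and split the pairs at distance $1/\omega$. For distant pairs we use $\sum_jF_{ij}^2\le\tau F_{ii}\le C\tau\omega^{-3}$. For close pairs we use $F_{ij}^2\le F_{ii}F_{jj}\le C\omega^{-6}$. This gives
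$$\mathsf E_w\|\Delta F\Delta\|_F^2\le Cnt^2\tau\omega^{-2}+Ct^2\omega^{-6}\sum_{i,j}\frac{\mathbf 1\{|X_i-X_j|\le1/\omega\}}{|X_i-X_j|+t}.$$
The expectation of the last sum over the inputs is at most $Cn^2\omega^{1-m}+n/t$. Moreover, $1/t\le1/h=nh^{m-1}\le n\omega^{1-m}$. Altogether,
$$\mathsf E\big[\|M\|_F^2\mathbf 1_{\mathcal R_0}\big]\le Cn^2t^2\omega^{-m-5}.\tag{15}$$

**Step 4: count the eigenvalues.** Put $\lambda=c_0(h/s)\omega^{-3}$ and $E=\frac1p\sum_kM(w_k)-\mathsf E_wM$. By independence, $\mathsf E_{W_L}\|E\|_F^2\le\mathsf E_w\|M\|_F^2/p$.

Let $U'$ be the span of the eigenvectors of $E$ with eigenvalue at least $-\lambda/2$. Its codimension is at most $4\|E\|_F^2/\lambda^2$. By (8), (13) and Lemma 11, we have $\alpha^THH^T\alpha\ge\lambda|\alpha|^2$ on $U\cap U'$. Hence
$$\mathcal N(\lambda)\le\operatorname{codim}U+4\|E\|_F^2/\lambda^2.$$
Take expectations, and use (15) and $t\le2hs$. ∎

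### D.4 Combining the two bounds

Put
$$\omega(s)=\Big\lceil\big(s^{m+4}\max\{1,n/p\}\big)^{1/(m-1)}\Big\rceil.$$
Then $c_0(h/s)\omega(s)^{-3}\ge c_1\kappa(n)s^{-m\gamma_2}$ for a constant $c_1>0$. We claim that for every $s$,
$$\mathsf E\big[\mathcal N(c_1\kappa(n)s^{-m\gamma_2})\mathbf 1_{\mathcal G_n}\big]\le Cns^{-m}.\tag{16}$$

*Case 1: $\bar\omega(s)\le\omega(s)$.* By (12), the count is at most $n-|S_s|$. Now apply (11).

*Case 2: $\omega(s)<\bar\omega(s)$.* Then $\omega(s)$ is admissible, and
$$\frac np\,s^{m+4}\le\omega(s)^m\le\frac{ns\ln^2n}{hp}.$$
It follows that $s^{m+3}\le h^{-1}\ln^2n$, so $s\le h^{-1/m}$. Substituting this back and using $\frac2m+\frac1{m^2}<\frac3d$, we get $\omega(s)^m\le n^{1/2-1/m}$. Therefore
$$t\,\omega(s)^2\le2h^{1-1/m}h^{-1+2/m}\le1.$$
Lemma 12 applies with $\omega=\omega(s)$ and gives (16).

The largest $s$ exceeds $h^{-1/m}$, so it falls under Case 1. For this $s$ the count in (16) is zero on $\mathcal G_n$. Consequently,
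$$\mathsf E\big[\mathcal N(\lambda\kappa(n))\mathbf 1_{\mathcal G_n}\big]\le Cn\lambda^{1/\gamma_2}\quad\text{for all }\lambda>0.$$
Finally,
$$\kappa(n)^q\operatorname{tr}(Q^q)\le n+q\int_0^1\lambda^{-q-1}\mathcal N(\lambda\kappa(n))\,d\lambda.$$
For $q<1/\gamma_2$, the expectation of the right side on $\mathcal G_n$ is at most $C_qn$. ∎

## Appendix E: Proofs of Proposition 6 and Theorem 1

### E.1 Proof of Proposition 6

Index the vectors by $(i,\pm)$. Let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs, and keep $(i,\varepsilon_i)$. Let $(v_j)$ be the dual basis of $(\phi_j)$ in their span. Thus $v_j^T\phi_k=\mathbf 1\{j=k\}$ and $|v_j|^2=\bar Q_{jj}$. Let $\hat\theta$ be the min-norm interpolant of the kept samples.

The vector $\theta^*+\sum_i\varepsilon_i(\xi_{i,+}v_{i,+}-\xi_{i,-}v_{i,-})$ also fits the kept samples. Therefore
$$\mathsf E|\hat\theta|^2\le|\theta^*|^2+2\sum_j\xi_j^2\bar Q_{jj}.$$

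Next, $v_j^T\hat\theta$ equals $\alpha_j$ if $j$ is kept and zero otherwise. Hence
$$\sum_{j\text{ kept}}|\alpha_j|=\sum_i\varepsilon_i\big(|v_{i,+}^T\hat\theta|-|v_{i,-}^T\hat\theta|\big)\le|\hat\theta|\,(R_++R_-),$$
where $R_\pm=\sup_{|\theta|\le1}\big|\sum_i\varepsilon_i|v_{i,\pm}^T\theta|\big|$.

The contraction inequality [13, Theorem 4.12] implies that, for every bounded set of vectors $a\in\mathbb R^N$,
$$\mathsf E\sup_a\Big(\sum_i\varepsilon_i|a_i|\Big)^2\le4\,\mathsf E\sup_a\Big(\sum_i\varepsilon_ia_i\Big)^2.$$
Thus $\mathsf ER_\pm^2\le4\sum_i|v_{i,\pm}|^2$, and $\mathsf E(R_++R_-)^2\le8\operatorname{tr}\bar Q$. Cauchy–Schwarz completes the proof. ∎

### E.2 Proof of Theorem 1

The claim about the rank follows from Proposition 5. Let $\Lambda$ be the sum of Terms 1–4, and put $N=n+1$ and $\kappa=\kappa(n)$. Note that $\kappa(N)\asymp\kappa(2N)\asymp\kappa$.

Draw $2N$ i.i.d. samples in $N$ pairs, and keep one sample from each pair at random. The kept samples are i.i.d. We use the first $n$ of them for training and the last one as the test sample.

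**Step 1: the pseudo ground-truth.** Let $\theta^*$ equal $\int b_L(v)\otimes z_{L-1}(v)\,dg(v)$ in the block of layer $L$, and zero elsewhere. Then $\phi(x)^T\theta^*=\int\hat K(x,v)\,dg(v)$, where
$$\hat K(x,v)=\big(b_L(x)^Tb_L(v)\big)\big(z_{L-1}(x)^Tz_{L-1}(v)\big).$$
Given the lower layers, the first factor is an average of $p$ independent variables with values in $\{0,2\}$ and mean $1-\angle(z_{L-1}(x),z_{L-1}(v))/\pi$. By Hoeffding's inequality and (3), for each fixed $x$ and $v$ we have $|\hat K(x,v)-K(x^Tv)|\le C\eta$ w.o.p.

By Fubini's theorem and Markov's inequality, w.o.p. the set of $v$ for which this fails at some input has $|g|$-measure at most $\|g\|_1/n$. Both kernels are bounded when $\|W_\ell\|\le3\sqrt p$ for all $\ell$. Hence, w.o.p.,
$$|\theta^*|\le C\|g\|_1,\qquad\max_j\big|f_g(X_j)-\phi(X_j)^T\theta^*\big|\le C\|g\|_1(\eta+1/n).\tag{17}$$

**Step 2: the residuals.** Put $\Theta=C_1n/(\delta\kappa)$ with $C_1$ large. Let $\mathcal E_0$ be the event that the Gram matrix of all $2N$ feature vectors is invertible and that its inverse satisfies $\operatorname{tr}\bar Q\le\Theta$. Let $\mathcal E$ be the intersection of $\mathcal E_0$ with (17). By Proposition 5 with $q=1$, we have $\Pr(\mathcal E)\ge1-\delta/4-C/n$.

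Rotating all inputs and all rows of $W_1$ together leaves the Gram matrix unchanged. Its conditional law given one sample $(X_j,y_j)$ therefore does not depend on that sample. It follows that
$$\mathsf E\Big[\sum_j(y_j-f_g(X_j))^2\bar Q_{jj}\mathbf 1_{\mathcal E_0}\Big]\le\Theta\,\big(\sigma+\|f-f_g\|_{L^2}\big)^2.$$
Put $\xi_j=y_j-\phi(X_j)^T\theta^*$. With (17), we get $\mathsf E[\sum_j\xi_j^2\bar Q_{jj}\mathbf 1_{\mathcal E}]\le C\Theta\Lambda^2$. Also, $1/\Theta\le\kappa/n\le n^{-d/(d-1)}$, so $|\theta^*|^2\le C\Theta\Lambda^2$ on $\mathcal E$.

**Step 3: conclusion.** Number the kept samples $1,\dots,N$, and let $\alpha=Qy$ be their coefficient vector. The event $\mathcal E$ does not depend on the coins and is invariant under permutations of the pairs. Proposition 6 and Jensen's inequality give
$$\mathsf E\big[|\alpha_N|\mathbf 1_{\mathcal E}\big]\le\frac{C\Theta\Lambda}{N}\le\frac{C\Lambda}{\delta\kappa}.$$
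Apply Markov's inequality to this bound, to Proposition 4 with $q=1$ for the kept samples, and to $\epsilon_N^2$. With probability at least $1-\delta-C/n$, the event $\mathcal E$ holds and
$$|\alpha_N|\le\frac{C\Lambda}{\delta^2\kappa},\qquad\nu_N\le\frac{C\kappa}{\delta},\qquad|\epsilon_N|\le\frac{2\sigma}{\sqrt\delta}.$$
By (2), $|\hat f(X_N)-f(X_N)|\le\nu_N|\alpha_N|+|\epsilon_N|\le C\Lambda/\delta^3$. ∎

## Appendix F: Proof of Theorem 2

Put $N=n+1$ and $X_N=x$. In this appendix $H$, $Q$ and $\nu_i$ refer to all $N$ inputs. Given the weights and the inputs, $\hat f(x)$ is linear in the noise. Write its conditional variance as $\sigma^2V$. On $\mathcal G_N$, identity (2) shows that $V=V_N$, where
$$V_i:=\nu_i^2\sum_{j\ne i}Q_{ij}^2.$$

### F.1 The lower bounds

Fix a small constant $\varepsilon>0$, and put $k=\lceil\varepsilon N\rceil$ and $S=\{1,\dots,k\}$. Apply Proposition 5 to the first $k$ inputs and Proposition 4 to all $N$ inputs, both with $q=1$. By Markov's inequality, there are constants $c_2,C_2$, independent of $\varepsilon$, such that the following holds for large $n$. With probability at least $1/2$, the event $\mathcal G_N$ occurs and

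- (a) $H_SH_S^T$ has at least $0.9k$ eigenvalues that are at least $c_2\kappa(k)$;
- (b) at most $0.1k$ indices $i\in S$ have $\nu_i>C_2\kappa(N)$.

Since $\kappa(k)/\kappa(N)\ge(N/k)^{1/m}$, we can choose $\varepsilon$ so that $c_2\kappa(k)>2C_2\kappa(N)$. We claim that, on the event above, more than $0.1k$ indices satisfy $V_i>\varepsilon/40$.

Suppose not, and let $B=\{i:V_i\le\varepsilon/40\}$. The matrix $(\sqrt{\nu_i\nu_j}\,Q_{ij})_{i,j\in B}$ has unit diagonal. Since $\nu_i\nu_j\le(\nu_i^2+\nu_j^2)/2$, the squares of its other entries sum to at most $\sum_{i\in B}V_i\le k/40$. So it has at most $0.1k$ eigenvalues below $1/2$.

Restrict also to vectors that vanish outside $B$ and on the exceptional indices in (b). We obtain a subspace of $\mathbb R^N$ of codimension at most $0.3k$ on which
$$y^TQy\ge\frac12\sum_i\frac{y_i^2}{\nu_i}\ge\frac{|y_S|^2}{2C_2\kappa(N)}.$$

On the other hand, let $v$ range over the span of the eigenvectors in (a), and put $y=HH_S^T(H_SH_S^T)^{-1}v$. Then $y_S=v$, and
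$$y^TQy=v^T(H_SH_S^T)^{-1}v\le\frac{|y_S|^2}{c_2\kappa(k)}.$$
These vectors $y$ form a subspace of dimension at least $0.9k$. The two subspaces share a vector with $y_S\ne0$, which contradicts the choice of $\varepsilon$. This proves the claim.

By symmetry, $\Pr\{V>\varepsilon/40\}\ge\varepsilon/20$. For Gaussian noise, the conditional law of $\hat f(x)-f(x)$ is Gaussian with variance $\sigma^2V$, and (i) follows. The lower bound in (ii) follows because $\Pr(\mathcal G_n)\to1$.

### F.2 The upper bound

On $\mathcal G_n$, the smallest eigenvalue of the training Gram matrix is at least $ch^5$. Hence $V\le Ch^{-5}$ there. We bound the variance and the squared bias separately.

**Step 1: the variance.** The event $\mathcal G_n\setminus\mathcal G_N$ has probability at most $C/n$, so it contributes $o(1)$ to $\mathsf E[V\mathbf 1_{\mathcal G_n}]$.

On $\mathcal G_N$ we have $V\le\nu_N^2(Q^2)_{NN}$. Since $d\ge20$, we can choose $q_1<1/\gamma_1$ and $q_2<1/\gamma_2$ with $1/q_1+1/q_2=1/2$. Jensen's inequality gives $((Q^2)_{NN})^{q_2/2}\le(Q^{q_2})_{NN}$. By Hölder's inequality, symmetry, and Propositions 4 and 5,
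$$\mathsf E[V\mathbf 1_{\mathcal G_N}]\le\big(\mathsf E[\nu_N^{q_1}\mathbf 1_{\mathcal G_N}]\big)^{2/q_1}\Big(\frac1N\mathsf E[\operatorname{tr}(Q^{q_2})\mathbf 1_{\mathcal G_N}]\Big)^{2/q_2}\le C\kappa(N)^2\kappa(N)^{-2}=C.$$

**Step 2: the bias.** Take noiseless labels $y=H\theta^*+\xi$, with $\theta^*$ as in Appendix E.2, and normalize $\|g\|_1=1$. On $\mathcal G_n$ the error is bounded by a polynomial in $n$. The failure of (17) therefore contributes at most $C/n$, and we may assume $|\theta^*|\le C$ and $|\xi|^2\le Cn(\eta+1/n)^2$.

On $\mathcal G_n\setminus\mathcal G_N$, the squared error is at most $C(1+h^{-5}|\xi|^2)$, and this event has probability at most $C/n$. On $\mathcal G_N$ we have $\nu_i\le C$ and $\|Q\|\le Ch^{-5}$. By (2), the average squared leave-one-out error is at most
$$\frac CN|Qy|^2\le\frac CN\big(\|Q\|\,|\theta^*|^2+\|Q\|^2|\xi|^2\big).$$
By symmetry, the expected squared bias on $\mathcal G_n$ is thus at most
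$$C\Big(\frac{h^{-5}}n+h^{-10}(\eta+1/n)^2\Big)\le Cn^{-1/10}.$$
The last step uses $\frac{10}m-\frac12-\frac3d<-\frac1{10}$ for $m\ge19$. Adding the variance and the squared bias proves (ii). ∎
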